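# A Dimension That Determines the Minimax Risk of Imbalanced Classification

Claude

*Autonomous unpublished manuscript*

**Abstract:** In imbalanced classification, errors on the majority class are given a small cost, which may vanish as the sample grows. We determine the minimax cost-sensitive risk, up to universal constants, for an arbitrary class of classifiers and all sample sizes and costs, when the class contains an accurate classifier. The risk is governed by a single combinatorial quantity, the imbalance dimension. Under bounded imbalance it has the order of the Vapnik–Chervonenkis dimension. Under sufficiently strong imbalance it equals a different invariant, which can be much smaller. For linear classifiers using $s$ of $p$ covariates and an imbalance ratio $r$, the dimension has order $s+s\log(p/s)/\log r$. A polynomially larger majority class therefore removes the logarithmic price of not knowing the relevant covariates. A nonlinear model average of support vector machines attains this rate, whereas no selection or linear averaging of linear classifiers can remove that price.

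*Key words and phrases:* Cost-sensitive learning, Imbalanced data, Leave-one-out error, Minimax risk, Model averaging.

## 1. Introduction

### 1.1 Imbalanced Classification Problems

When one class is rare, two questions arise. How many minority observations are needed? And how far can a large majority sample reduce that number?

Chen, Liao, Xu and Yang (2024) studied a triangular array in which both the minority probability and the cost $\bar C_n$ of a majority error may tend to zero. They distinguished weak from strong imbalance and gave upper bounds for the cost-sensitive support vector machine (SVM) in each case. This raises the question of what any method can achieve as $\bar C_n$ decreases.

Existing theory mostly replaces the sample size by the number of minority observations and keeps the usual measure of complexity. Examples are Wang (2020) for logistic regression and Aghbalou, Portier and Sabourin (2023) for Vapnik–Chervonenkis (VC) classes. The cost-sensitive lower bounds of Kamalaruban and Williamson (2018) are also stated through the VC dimension $V$.

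For equal costs, $V$ is the right quantity. The minimax risk for separable data has order $V/n$ (Haussler, Littlestone and Warmuth, 1994), and noise adds a multiple of the best error in the class (Long, 1999). For unequal costs $V$ cannot suffice, because it is unchanged when the two classes are interchanged. Trade-offs between the two kinds of mistakes were studied for adversarial sequences by Helmbold, Littlestone and Long (2000). To our knowledge, no characterization is available for random samples with a vanishing cost.

### 1.2 Model Averaging

With many covariates, much of the complexity comes from uncertainty about the model. Chen et al. (2024) addressed it by averaging the linear scores of candidate SVMs. They chose the weights by a cost-sensitive leave-one-out criterion and proved asymptotic optimality among such averages. It remains to ask whether imbalance changes the price of model uncertainty, and whether averages of linear scores pay the lowest price.

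This paper makes three contributions. First, we introduce the imbalance dimension and prove that it determines the minimax risk with no logarithmic gap (Theorem 1). Second, we identify the dimension at both ends of the range of imbalance (Theorem 2). Third, we show that model averaging can reduce the price of $K$ candidates from $\log K$ to $\log K/\log(1/\bar C_n)$. For sparse linear classification this reduction is optimal, and no rule with a linear score achieves it (Theorems 3 and 4).

Our definition uses pseudo-cubes, which come from multiclass and list learning (Daniely and Shalev-Shwartz, 2014; Brukhim et al., 2022; Charikar and Pabbaraju, 2023). One ingredient of the proof, Lemma 2, is due in substance to Hanneke et al. (2026) and Pabbaraju (2026). Conditioning on a random subsample is an idea of Haussler (1995). What is new is the dimension for binary classes and the argument that it controls all labelings, however many minority points they contain.

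Section 2 gives the setup and Section 3 the results. Section 4 discusses computation, Section 5 contains examples, and Section 6 concludes. All proofs are in the Supplementary Material that follows.

## 2. Model Setup and Model Averaging

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathcal X\times\{1,-1\}$, with $Y=1$ for the minority class. Put $\pi_{1n}=P(Y=1)$, $\pi_{2n}=1-\pi_{1n}$ and $\bar n_1=n\pi_{1n}$. We abbreviate the cost $\bar C_n$ to $c$.

### 2.1 Cost-sensitive Risk

For $f:\mathcal X\to[0,1]$, define
$$R(f)=E\big[\{1-f(X)\}I(Y=1)+c\,f(X)I(Y=-1)\big].$$
The cost-sensitive hinge loss of the score $2f-1$ is $2R(f)$. Clipping a score to $[-1,1]$ does not increase its hinge loss, and the classifier $I(f>1/2)$ has risk at most $2R(f)$. Our results therefore apply to both the hinge loss and the misclassification loss.

We identify a classifier with the set $h\subseteq\mathcal X$ that it assigns to the minority class. Its ordinary misclassification probability is $\operatorname{err}(h)$. For a nonempty class $\mathcal H$ of measurable sets, let
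$$\mathcal R_n(\mathcal H,c,\epsilon)=\inf_{\hat f}\ \sup\Big\{E\,R(\hat f):\ \inf_{h\in\mathcal H}\operatorname{err}(h)\le\epsilon\Big\}.$$
The infimum is over all learning rules and the supremum is over distributions. Separable data correspond to $\epsilon=0$.

### 2.2 The Imbalance Dimension

Let $G$ be a subset of a finite product $\Sigma_1\times\dots\times\Sigma_k$. The *line* through $g\in G$ in direction $l$ consists of the members of $G$ that agree with $g$ outside coordinate $l$. We call $G$ an *$r$-pseudo-cube* if it is nonempty and each of its lines has at least $r$ members.

**Definition 1.** (Imbalance Dimension) Let $r\ge2$ be an integer. An *$r$-frame of order $k$* for $\mathcal H$ consists of disjoint finite sets $U_1,\dots,U_k\subseteq\mathcal X$, called rows, and an $r$-pseudo-cube $G\subseteq U_1\times\dots\times U_k$, such that for every $g\in G$ some $h\in\mathcal H$ satisfies
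$$h\cap(U_1\cup\dots\cup U_k)=\{g_1,\dots,g_k\}.$$
The *imbalance dimension* $D(n,r)$ is the largest order of an $r$-frame with $\sum_l|U_l|\le n$. It is zero if there is none.

Thus each row hides one minority point, and at least $r$ positions remain possible for it when all the other rows are known. A frame with $G=U_1\times\dots\times U_k$ and $|U_l|=r$ for all $l$ is called a *full grid of side $r$*. Fixing one coordinate of a frame and discarding that row gives a frame of order $k-1$.

### 2.3 Model Averaging with Cost-sensitive Weights

Fit candidate classifiers $\hat h_1,\dots,\hat h_K$ on the first $\lfloor n/2\rfloor$ observations, and let $m=n-\lfloor n/2\rfloor$. For $t=0,\dots,m$, let $M_k(t)$ be the number of mistakes of $\hat h_k$ on the next $t$ observations. Define the weighted vote
$$q_t(x)=\frac{\sum_k c^{M_k(t)}I(x\in\hat h_k)}{\sum_kc^{M_k(t)}}$$
and the model average
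$$\hat f_{\rm MA}(x)=\frac1{m+1}\sum_{t=0}^{m}\frac{\log\{1+(c^{-1}-1)q_t(x)\}}{\log(1/c)}.\tag{2.1}$$
This is a version of the aggregating algorithm of Vovk (1990), made asymmetric in the spirit of Helmbold et al. (2000) and averaged over time as in Yang (2001). A summand exceeds $1/2$ as soon as $q_t(x)>\sqrt c/(1+\sqrt c)$. A small share of the vote is therefore enough to predict the minority class.

## 3. Theoretical Properties

We use $C$ for a universal constant and $\asymp$ for equality up to universal factors.

**Condition 1.** $0<c\le1/2$, $r=\lfloor1/c\rfloor$ and $0\le\epsilon\le c/3$.

**Condition 2.** For each $m$ and $A\subseteq\{1,\dots,m\}$, the set of $(x_1,\dots,x_m)$ such that $A=\{i:x_i\in h\}$ for some $h\in\mathcal H$ is measurable.

The restriction on $\epsilon$ loses nothing in order, since the constant rule $f=1$ has risk at most $c$. Condition 2 holds for countable and for semialgebraic classes. No margin, density or moment conditions are imposed.

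**Theorem 1.** *Under Conditions 1 and 2, let $D=D(n+1,r)$. Then*
$$\mathcal R_n(\mathcal H,c,\epsilon)\le C\Big(\epsilon+\frac{D+1}{n+1}\Big).$$
*If $D\ge1$, then also*
$$\mathcal R_n(\mathcal H,c,\epsilon)\ge\epsilon+\frac{D-1}{24(n+1)},$$
*even when the supremum is restricted to distributions with $\pi_{1n}/\pi_{2n}=c$. In particular, $\mathcal R_n\asymp\epsilon+D/n$ whenever $D\ge2$. The rule that attains the upper bound does not depend on $\epsilon$.*

**Remark 1.** Take $c=\pi_{1n}/\pi_{2n}$. Then $R(f)/\pi_{1n}=\alpha+\beta$, where $\alpha$ and $\beta$ are the two class-wise error rates. The G-measure $\{(1-\alpha)(1-\beta)\}^{1/2}$ falls short of one by between $(\alpha+\beta)/2$ and $\alpha+\beta$. For separable data and $D\ge2$, its minimax shortfall therefore has order $D/\bar n_1$. For any sequence of classes with $\bar n_1\to\infty$, uniformly consistent classification of separable data is possible if and only if $D=o(\bar n_1)$.

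The upper bound follows from a deterministic statement about the cost-sensitive leave-one-out criterion. Let $\mathcal F$ be a nonempty family of subsets of a finite set $U$, and let $D_r(\mathcal F)$ be the largest order of an $r$-frame for $\mathcal F$. A *leave-one-out rule* specifies $f_x(B)\in[0,1]$ for all $x\in U$ and $B\subseteq U\setminus\{x\}$. When the minority set is $A$, its criterion is
$$SCV(A)=\sum_{x\in A}\{1-f_x(A\setminus\{x\})\}+c\sum_{x\notin A}f_x(A).$$
Write $\Delta(A)=\min_{F\in\mathcal F}|A\,\triangle\,F|$.

**Lemma 1.** *Let $r\ge2$, $c\le1/r$ and $D=D_r(\mathcal F)$.*

*(a) Some rule has $SCV(A)\le1300(D+1)$ for all $A\in\mathcal F$.*

*(b) Some rule has $SCV(A)\le C\{D+1+\Delta(A)\}$ for all $A\subseteq U$.*

**Remark 2.** A frame involves only labelings with one minority point per row, whereas members of $\mathcal F$ may be arbitrarily large. A direct reduction to list learning leaves a term proportional to $|A|$ (Lemma 3). A second argument leaves a term proportional to $c|U|$ (Lemma 4). To remove both, we reveal half of the labels under a least favorable prior and divide the remaining points according to their posterior probabilities. The two unwanted terms are then at most a fraction of the minimax value itself.

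We next describe the two ends of the range of imbalance. Let $V$ be the VC dimension of $\mathcal H$. Let $\kappa$ be the largest $k$ for which $\mathcal H$ has full grids of order $k$ and arbitrarily large side.

**Theorem 2.** *(a) For all $n$ and $r\ge2$, $\lfloor\min(V,n)/r\rfloor\le D(n,r)\le V$.*

*(b) If $V<\infty$, there are $a<1$ and $n_0$, depending on $\mathcal H$, such that $D(n,r)=\kappa$ whenever $n\ge n_0$, $r\ge n^a$ and $\kappa r\le n$.*

Part (a) shows that Theorem 1 reduces to the classical theory when the imbalance is bounded. Part (b) shows that under strong imbalance the number of minority observations needed is set by $\kappa$, and that further majority data cannot lower it.

We now turn to model averaging.

**Theorem 3.** *For every distribution and $0<c<1$,*
$$E\,R(\hat f_{\rm MA})\le\min_kE\operatorname{err}(\hat h_k)+\frac{2\log K}{n\log(1/c)}.$$

Let $\mathcal H_{s,p}$ consist of the halfspaces in $\mathbb R^p$ that depend on at most $s$ coordinates, and put
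$$d^*=s\Big\{1+\frac{\log(p/s)}{\log r}\Big\}.$$

**Theorem 4.** *Assume Condition 1 and $4\le s\le p$.*

*(a) If $n\ge rd^*$, then $D(n+1,r)\asymp d^*$ and $\mathcal R_n(\mathcal H_{s,p},c,\epsilon)\asymp\epsilon+d^*/n$. For $\epsilon=0$, the average (2.1) of the $\binom ps$ hard-margin SVMs has expected risk at most $6d^*/n$.*

*(b) Let $J=\lfloor p/s\rfloor\ge30$. For every rule that outputs a possibly random halfspace in $\mathbb R^p$, there is a distribution separable by $\mathcal H_{s,p}$, with $\pi_{1n}/\pi_{2n}=c$, under which*
$$E\,R(\hat f)\ge\frac18\min\Big\{\pi_{1n},\ \frac{s\log J}{8n}\Big\}.$$

Part (b) covers variable selection, the $L_1$-norm SVM, and every weighted average of linear scores. It also covers their hinge loss, because a clipped linear score corresponds to a mixture of halfspaces.

Suppose that $p/s\to\infty$, that $p$ grows at most polynomially in $n$, and that $\pi_{1n}$ decays polynomially. For separable data, (2.1) is then consistent in G-measure as soon as $\bar n_1/s\to\infty$. Every linear rule needs $\bar n_1/\{s\log(p/s)\}\to\infty$.

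## 4. Implementation

The rule of Theorem 1 is obtained from a linear program. Given a new point, let $\mathcal F$ be the family of labelings that $\mathcal H$ induces on it and the $n$ training points. Minimize $t$ over $t$ and the variables $f_x(B)\in[0,1]$, subject to
$$SCV(A)\le t\{D_r(\mathcal F)+1+\Delta(A)\}\quad\text{for all }A.$$
The prediction is the variable indexed by the new point and the observed minority set. This program is too large for routine use.

Once the candidates are fitted, the average (2.1) takes $O(Kn)$ operations and has no tuning parameter besides $c$. Fitting all subsets of size $s$ is feasible only for small $s$, but Theorem 3 also allows candidates screened on the first half of the data.

## 5. Examples

**Example 1.** On an infinite space, the sets with at most $k$ points have $V=k$, and $D(n,r)=k$ for $n\ge kr$. Their complements also have $V=k$. However, a classifier in a frame excludes at least $r-1$ points of each row, so the complements have $D(n,r)\le k/(r-1)$.

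**Example 2.** A fixed ReLU architecture with $d$ parameters induces $O(m^d)$ labelings on $m$ points, by the counting argument of Goldberg and Jerrum (1995). A full grid has $M^k$ labelings on $kM$ points, so $\kappa\le d$. Under sufficiently strong imbalance, the number of minority observations needed for a fixed accuracy on separable data is thus at most of order $d$. The VC dimension can be of order $d^2$ (Bartlett et al., 2019).

**Example 3.** Frames cannot be replaced by full grids in Theorem 1. Fix $k\ge2$ and take $k$ rows of $q=2^{k+1}r$ points each. Join each pair of points independently with probability $1/2$, and let $\mathcal H$ be the family of cliques.

Any $k-1$ points from distinct rows have a binomial number of common neighbors in the remaining row, with mean $4r$. This number is below $r$ with probability at most $e^{-r}$. So, except with probability $kq^{k-1}e^{-r}$, the cliques meeting every row form an $r$-frame of order $k$.

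A full grid of order two and side $r$ would give a complete bipartite subgraph with $r$ points on each side. This has probability at most $(kq)^{2r}2^{-r^2}$. Both probabilities vanish as $r\to\infty$.

## 6. Conclusion

The imbalance dimension plays the role for unequal costs that the VC dimension plays for equal costs. It quantifies how much the majority class can substitute for minority observations. In sparse linear classification the majority class can pay for model uncertainty, provided that the candidates are combined nonlinearly.

Our bounds concern the risk itself, with a universal constant in front of the noise level. They do not identify the excess risk over a very noisy classifier. We also do not know a computationally efficient rule that attains Theorem 4(a) when $s$ is large.

## Supplementary Material

### Part A. Lists and Counting

The next lemma follows Hanneke et al. (2026) and Pabbaraju (2026). We include a proof for completeness.

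**Lemma 2.** *Let $r\ge1$ and $G\subseteq\Sigma_1\times\dots\times\Sigma_m$, with each $\Sigma_l$ finite. Suppose that no projection of $G$ onto $d+1$ coordinates contains an $(r+1)$-pseudo-cube.*

*(a) We have $|G|\le\sum_{|I|\le d}r^{m-|I|}\prod_{l\in I}|\Sigma_l|$.*

*(b) On each line one can list at most $r$ members so that every $g\in G$ is unlisted in at most $d$ directions.*

*Proof.* Identify the symbols with distinct real numbers. The monomials $\prod_lz_l^{\alpha_l}$ with $\alpha_l<|\Sigma_l|$ span all functions on $G$. Call coordinate $l$ heavy if $\alpha_l\ge r$. We claim that the monomials with at most $d$ heavy coordinates already span.

Let $I$ be a set of $d+1$ heavy coordinates of a monomial. By hypothesis, the projection $G_I$ can be enumerated so that each point has, in some direction $l$, at most $r-1$ later points on its line. Interpolation gives a polynomial in $z_I$, of degree below $r$ in $z_l$, that equals one at this point and zero at all later points. By triangularity, these polynomials span the functions on $G_I$. Expanding $\prod_{l\in I}z_l^{\alpha_l}$ in them lowers the number of heavy coordinates. Induction proves the claim, and counting monomials gives (a).

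For (b), assume $m>d$ and choose a basis among these monomials. The basis elements for which $l$ is not heavy restrict to polynomials of degree below $r$ on every line $e$ in direction $l$. Their number is therefore at most $\sum_e\min(r,|e|)$, the sum being over those lines. Summing over $l$, and applying the same argument to any $G'\subseteq G$, gives
$$\sum_{\text{all lines }e}\min(r,|e\cap G'|)\ge(m-d)|G'|.$$
Form a network with capacity $m-d$ from the source to each member, capacity one from each member to each of its lines, and capacity $r$ from each line to the sink. The last display shows that every cut has capacity at least $(m-d)|G|$. An integral maximum flow gives the lists. ∎

For binary alphabets and $r=1$, part (b) is the theorem of Haussler et al. (1994): a family of VC dimension $V$ has a leave-one-out rule with at most $V$ mistakes.

Given $\mathcal F$ and disjoint rows $U_1,\dots,U_m\subseteq U$, we *encode* a set $A$ by putting $g_l=x$ if $A\cap U_l=\{x\}$, and $g_l=\star$ otherwise. The encoded family satisfies the hypothesis of Lemma 2 with $d=D_r(\mathcal F)$.

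Indeed, suppose that a projection onto $d+1$ rows contained an $(r+1)$-pseudo-cube. Changing one coordinate at a time, we reach a member with no $\star$. The members with no $\star$ then form an $r$-pseudo-cube, since each of their lines loses at most one member. This is an $r$-frame of order $d+1$, a contradiction.

We regard each list as a set of at most $r$ symbols for one row, determined by the codes of the other rows. It is empty if those codes determine no line.

### Part B. Proof of Lemma 1(a)

In this part $c=1/(64r)$ and $D=D_r(\mathcal F)$. Restricting $\mathcal F$ to a subset of $U$ does not increase $D_r$ or the VC dimension.

**Lemma 3.** *Some rule has $SCV(A)\le|A|/4+D+1/8$ for all $A\in\mathcal F$.*

*Proof.* For each $j\ge1$, assign the points of $U$ independently and uniformly to $8j$ rows, and take the lists for the encoded family. If $|B|=j-1$, use the $j$th partition. Put $f_x(B)=1$ if $x$ is on the list for its row determined by the codes of $B$ in the other rows, and $f_x(B)=0$ otherwise.

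Let $A\in\mathcal F$ and $|A|=j$. At most $D$ of the points of $A$ that are alone in their rows are missed. The expected number that are not alone is at most $j/8$.

Predictions for $x\notin A$ all use $B=A$ and the $(j+1)$th partition. Hence there are at most $8(j+1)r$ false positives, at total cost at most $(j+1)/8$. Averaging the rule over the partitions completes the proof. ∎

**Lemma 4.** *Some rule has $SCV(A)\le c|U|/32+4D+2$ for all $A\in\mathcal F$.*

*Proof.* Let $j=\lfloor2D+c|U|/64\rfloor+1$. Take an upper and a lower copy of $\mathcal F$. Join the lower vertex $B$ to the upper vertex $B\cup\{x\}$ whenever $x\notin B$ and both sets are in $\mathcal F$. These edges are the only cases in which the other labels do not determine the missing one. In all other cases, predict the determined label.

Repeatedly delete an upper vertex of degree below $j$, setting $f=0$ on its remaining edges, or a lower vertex of degree below $j/c$, setting $f=1$ on its remaining edges. If the graph is exhausted, then $SCV(A)\le2j$ for all $A\in\mathcal F$, as required.

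Otherwise there remains a nonempty subgraph with upper degrees at least $j$ and lower degrees at least $j/c$. Start from a lower vertex $B_0$ of this subgraph and walk as follows.

At step $t\le j$, we are at a lower vertex $B_{t-1}$ with
$$B_{t-1}\setminus B_0=\{x_1,\dots,x_{t-1}\},\qquad|B_0\setminus B_{t-1}|=t-1.$$
There are at least $j/c-j\ge63rj$ points $x_t\notin B_0$ for which $A_t=B_{t-1}\cup\{x_t\}$ is a neighbor. If $t<j$, then $A_t$ has more than $t$ neighbors. One of them is therefore obtained by removing a point of $B_0$, and we take it as $B_t$.

This produces at least $(63rj)^j$ sequences of distinct points such that $\{x_1,\dots,x_j\}=A_j\setminus B_0$ for some $A_j\in\mathcal F$. Assign the points of $U\setminus B_0$ independently and uniformly to $j$ rows. A given sequence has $x_l\in U_l$ for all $l$ with probability $j^{-j}$. So for some partition, at least $(63r)^j$ members of the encoded family lie in $U_1\times\dots\times U_j$.

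By Lemma 2(a), for any $0<\gamma\le1$,
$$(63r)^j\le r^j\gamma^{-D}\prod_l(1+\gamma|U_l|/r)\le r^j\gamma^{-D}\exp(64\gamma c|U|).$$
With $\gamma=63^{-2}$ this gives $j\le2D+c|U|/64$, a contradiction. ∎

*Proof of Lemma 1(a).* For a random set $A$ and $x\notin T$, define
$$b_c(x\mid T)=E\min\{p,\ c(1-p)\},\qquad p=P(x\in A\mid A\cap T).$$
This is the least expected cost of predicting the label of $x$ from the labels on $T$.

Let $\delta$ be the maximum of $\sum_{x\in U'}b_c(x\mid U'\setminus\{x\})$ over all $U'\subseteq U$ and all distributions of $A$ on $\mathcal F$. By the minimax theorem, some rule has $SCV\le\delta$ on $\mathcal F$. Fix a set $U'$ and a distribution that attain $\delta$.

Let $S$ be a uniformly random subset of $U'$, independent of $A$. For $x\in U'\setminus S$, put $p_x=P(x\in A\mid S,A\cap S)$. The sets $S$ and $S\cup\{x\}$ are equally likely, so
$$E\sum_{x\in U'\setminus S}\min\{p_x,c(1-p_x)\}=E\sum_{x\in S}b_c(x\mid S\setminus\{x\})\le\delta.\tag{B.1}$$
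Let $V$ be the VC dimension of $\mathcal F$. The same identity at cost one, together with the theorem of Haussler et al., gives
$$E\sum_{x\in U'\setminus S}\min(p_x,1-p_x)\le V<r(D+1).\tag{B.2}$$
The last inequality holds because $r(D+1)$ shattered points would carry a full grid of order $D+1$.

Split $U'\setminus S$ into three parts,
$$T_1=\Big\{p_x<\frac c{1+c}\Big\},\qquad T_2=\Big\{\frac c{1+c}\le p_x\le\frac12\Big\},\qquad T_3=\Big\{p_x>\frac12\Big\}.$$
Predict on $T_1$ by Lemma 3, applied to the restriction of $\mathcal F$ to $T_1$. Predict on $T_2$ by Lemma 4, applied to the restriction to $T_2$. Predict one on $T_3$.

For fixed $S$, no prediction uses the label being predicted. The expected total cost is therefore at least
$$E\sum_{x\in U'\setminus S}b_c(x\mid U'\setminus\{x\})=\delta/2.$$
Comparing this with the upper bounds on the three parts gives
$$\frac\delta2\le E\Big\{\frac14\sum_{x\in T_1}p_x+\frac{c|T_2|}{32}+c\sum_{x\in T_3}(1-p_x)\Big\}+5D+\frac{17}8.$$
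The minimum in (B.1) equals $p_x$ on $T_1$ and is at least $c/2$ on $T_2$. So the first two terms in braces together have expectation at most $\delta/4$. By (B.2), the third has expectation at most $(D+1)/64$. Hence
$$\frac\delta4\le5D+\frac{17}8+\frac{D+1}{64}.$$
Raising the cost from $1/(64r)$ to any value up to $1/r$ multiplies $SCV$ by at most $64$, and $64\delta\le1284D+548$. ∎

### Part C. Proof of Lemma 1(b)

Let $\mathcal F^{(j)}=\{A\subseteq U:\Delta(A)\le j\}$. We first show that
$$D_{8r}(\mathcal F^{(j)})\le4D+11j.\tag{C.1}$$
Let $G$ be an $8r$-frame of order $k$ for $\mathcal F^{(j)}$, and encode $\mathcal F$ using its rows. Each $g\in G$ agrees with an encoded member of $\mathcal F$ outside a set $Z(g)$ of at most $j$ rows.

Fix lists for every projection of the encoded family. For $l\notin I$, let $L_{I,l}(g_I)$ be the list for row $l$ in the projection onto $I\cup\{l\}$.

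Draw $g$ uniformly from $G$ and, independently, a uniformly random set $T$ of rows. For $I\subseteq T$ with $|T\setminus I|\le j$, put
$$N_I=\#\{l\notin T:\ g_l\in L_{I,l}(g_I)\}.$$
Given $g$, the set $I=T\setminus Z(g)$ is a uniformly random subset of the rows outside $Z(g)$. By the identity used in (B.1) and Lemma 2(b), the expected number of rows outside $I\cup Z(g)$ whose list misses $g_l$ is at most $D$. Hence
$$E\max_IN_I\ge(k-j)/2-D.$$

On the other hand, given its other coordinates, $g_l$ is uniform on at least $8r$ values. For fixed $T$ and $I$, integrating one coordinate at a time gives
$$Ee^{N_I}\le\{1+(e-1)/8\}^{k-|T|}\le e^{(k-|T|)/4}.$$
There are at most $\sum_{i\le j}\binom ki\le8^je^{k/8}$ choices of $I$. Applying Jensen's inequality for fixed $T$ and then averaging over $T$ gives
$$E\max_IN_I\le j\log8+k/4.$$
The two bounds imply (C.1).

Apply Lemma 1(a) to $\mathcal F^{(j)}$ with $8r$ in place of $r$. At any cost $c\le1/r$, the resulting rule $f^{(j)}$ has $SCV\le10400(4D+11j+1)$ on $\mathcal F^{(j)}$.

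Define $f_x(B)=f^{(j)}_x(B)$ with $j=\max\{\Delta(B),\Delta(B\cup\{x\})\}$. If $\Delta(A)=t$, every term of $SCV(A)$ uses $j=t$ or $j=t+1$. Since the terms are nonnegative, $SCV(A)$ is at most the sum of the two corresponding bounds. ∎

### Part D. Proof of Theorem 1

*Upper bound.* For points $x_1,\dots,x_{n+1}$, let $\mathcal F=\{\{i:x_i\in h\}:h\in\mathcal H\}$. In a frame for $\mathcal F$, discard the indices that occur in no member. Any two remaining indices are separated by some member, so they represent distinct points. Hence $D_r(\mathcal F)\le D(n+1,r)$.

Fix a rule from Lemma 1(b) for each of the finitely many possible families, and average over all orderings of the indices. The bound is preserved, and the rule becomes permutation equivariant. Define $\hat f(x_{n+1})=f_{n+1}(\{i\le n:y_i=1\})$, which is measurable by Condition 2.

Let $A$ be the minority set among $n+1$ independent observations. By exchangeability,
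$$E\,R(\hat f)=\frac{E\,SCV(A)}{n+1}.$$
Since $E\Delta(A)\le(n+1)\inf_h\operatorname{err}(h)$, the upper bound follows.

*Lower bound.* Take a frame of order $D=k+1$ on at most $n+1$ points. Fix its last coordinate at a value $u_+$ that occurs, and let $u_-$ be another point of that row. This leaves an $r$-frame $G$ of order $k$ whose classifiers all contain $u_+$ and exclude $u_-$.

Put $\theta=c/(1+c)$ and $\omega=1/\{4(n+1)\}$. For $g\in G$, define a distribution as follows.

- Each point of $U_1\cup\dots\cup U_k$ has mass $\omega$, and has label $1$ exactly when it is one of $g_1,\dots,g_k$.
- The point $u_+$ has minority mass $\theta-k\omega-\epsilon$.
- The point $u_-$ has minority mass $\epsilon$ and all the remaining majority mass.

These masses are valid because $k\omega\le1/(4r)\le\theta/2$ and $\epsilon\le\theta/2$. We have $\pi_{1n}=\theta$, and the classifier of $g$ has error $\epsilon$. The majority mass at $u_-$ is at least $1-1/3-1/4=5/12$. Every rule therefore incurs risk at least $\min(\epsilon,5c/12)=\epsilon$ there.

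Let $g$ be uniform on $G$, and note that the law of $X$ does not depend on $g$. Fix a row $l$. Condition on the other coordinates of $g$, the training covariates, and the labels observed at $u_\pm$. Let $N$ be the set of possible values of $g_l$ that do not occur in the sample.

All $g_l\in N$ are equally likely and give the same data. If $\phi$ is the average of $\hat f$ over $N$, the average risk on row $l$ over $g_l\in N$ is at least
$$\omega\{1-\phi+c(|N|-1)\phi\}\ge\omega\min\{1,c(|N|-1)\}.$$
Given $g$, fix $r-1$ other values on its line in direction $l$. Since $c(r-1)\le1$, the last minimum is at least $c$ times the number of these values that lie in $N$. Two given points are both absent from the sample with probability at least $1-2n\omega\ge1/2$.

Row $l$ therefore contributes at least $\omega c(r-1)/2$. This is at least $1/\{24(n+1)\}$, because $c(r-1)\ge(r-1)/(r+1)\ge1/3$. Summing over the $k$ rows completes the proof. ∎

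### Part E. Proof of Theorem 2

(a) A shattered set of $kr$ points carries a full grid of order $k$, which gives the lower bound. Now take a member $g$ of a frame and any set $I$ of rows. Changing the coordinates outside $I$ one at a time gives a member that agrees with $g$ exactly on $I$. So $\{g_1,\dots,g_k\}$ is shattered, which gives the upper bound.

(b) By (a), $\kappa$ is finite, and clearly $D(n,r)\ge\kappa$ if $\kappa r\le n$. Let $k=\kappa+1$, and choose $M\ge2$ such that there is no full grid of order $k$ and side $M$. We use the argument of Erdős (1964).

If $D(n,r)\ge k$, there is an $r$-frame $G$ of order $k$ on at most $n$ points. Induction on the order gives $|G|\ge r^k$, so $G$ has density at least $(r/n)^k$ in the product of its rows.

Draw $M$ points independently and uniformly from each row. By Jensen's inequality, applied once for each row, all $M^k$ resulting tuples belong to $G$ with probability at least $(r/n)^{b}$, where $b=kM^k$. Since there is no full grid of side $M$, this event forces a repeated point in some row. That has probability at most $kM^2/r$.

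Thus $r^{b+1}\le kM^2n^b$. For any $a\in(b/(b+1),1)$, this fails when $r\ge n^a$ and $n$ is large. ∎

### Part F. Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Condition on the candidates, and append one independent observation to the second part of the sample. Let $W_t=\sum_kc^{M_k(t)}$. Let $q$ and $f$ be the values of $q_t$ and of the $t$th summand of (2.1) at observation $t+1$.

If this observation has label $1$, then
$$W_{t+1}/W_t=q+c(1-q)=c^{1-f}.$$
If it has label $-1$, then
$$W_{t+1}/W_t=1-(1-c)q\le\exp\{-c(c^{-1}-1)q\}\le c^{\,cf}.$$
In both cases the exponent of $c$ is the loss $\ell_t$ of the $t$th summand. Hence $c^{M_k(m+1)}\le W_{m+1}\le Kc^{\sum_t\ell_t}$, that is,
$$\sum_{t=0}^m\ell_t\le M_k(m+1)+\frac{\log K}{\log(1/c)}.$$
Take expectations, divide by $m+1\ge n/2$, and use that $R$ is affine in $f$. ∎

*Proof of Theorem 4(a).* In each candidate model, fit the hard-margin SVM. Use the constant classifier if only one class is present, and any classifier if the data are not separable in that model.

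Consider a separating model and a sample containing both classes. By Carathéodory's theorem, the optimality conditions of the SVM hold with at most $s+1$ nonzero multipliers. Deleting any other point leaves the solution unchanged. So there are at most $s+1$ leave-one-out mistakes, and this candidate has expected error at most $2(s+1)/n$ (cf. Vapnik, 1998).

If the infimum of $\operatorname{err}(h)$ is zero but is not attained, every finite sample is still almost surely separable in one fixed model, and the same bound holds. Theorem 3 and $\binom ps\le(ep/s)^s$ now give the risk bound $6d^*/n$.

For the dimension, we construct two full grids of side $r$.

First, place $r$ points on each of $\lfloor s/2\rfloor$ unit circles in orthogonal coordinate planes. For small $\eta>0$, the halfspace $\{x:\sum_lg_l^{\rm T}x>1-\eta\}$ picks out exactly the points $g_l$.

Second, suppose that $t=\lfloor\log(p/s)/\log r\rfloor\ge1$. Take $s$ blocks, each with $t$ rows of $r$ points and its own $r^t$ coordinates. Let these coordinates be the indicators of the $r^t$ ways to choose one point from each row of the block. Thresholding at $1/2$ the sum of one coordinate from each block gives a full grid of order $st$.

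Both grids have at most $rd^*\le n$ points, so $D(n+1,r)\ge\max(2,d^*/6)$. The lower bound of Theorem 1 and the risk bound above give $D(n+1,r)\le1+288d^*$. The remaining claim follows from Theorem 1. ∎

*Proof of Theorem 4(b).* Let $\theta=c/(1+c)$ and $a=\min\{\theta,s\log J/(8n)\}$. Take $s$ blocks of $J$ coordinates, and draw an index $j_l$ uniformly from each block $l$.

Put majority mass $1-\theta$ at the origin and minority mass $\theta-a$ at the all-ones vector. Generate the remaining minority mass $a$ by choosing a block $l$ uniformly, setting coordinate $j_l$ to $1$, the rest of that block to independent random signs, and all other coordinates to zero. The halfspace $\{\sum_lx_{j_l}>0\}$ separates the classes.

Let $E_l$ denote expectation under uniform signs on all of block $l$ and zeros elsewhere. For a halfspace $h$ and an index $j$ in block $l$, put $\phi_{lj}=2E_l\{I(x\in h)x_j\}$. Bessel's inequality gives $\sum_j\phi_{lj}^2\le1$.

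If $h$ excludes the origin, it contains at most one of $x$ and $-x$. It therefore captures at most a fraction $(1+\phi_{lj_l})/2$ of the minority mass of block $l$. If $h$ contains the origin, its risk is at least $c(1-\theta)=\theta\ge a$. In both cases,
$$R(h)\ge\frac a{2s}\sum_l(1-\phi_{lj_l}).$$

At most three indices in block $l$ have $\phi_{lj}>1/2$. Given the other indices, the mutual information between $j_l$ and the sample is at most $(na/s)\log2\le(\log J)/8$. By Fano's inequality for lists, the fitted halfspace has $\phi_{lj_l}>1/2$ with probability at most
$$\frac{(\log J)/8+\log2}{\log(J/3)}\le\frac12.$$
Hence $E(1-\phi_{lj_l})\ge1/4$, and the expected risk is at least $a/8$. ∎
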